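# The Generalized Levene's Scale Test with Many Groups: The Critical Exponent 2/3 under Sample Correlation and Group Uncertainty

Claude

*Autonomous unpublished manuscript*

**Summary.** The generalized scale ($gS$) test of Soave and Sun has a chi-squared limit when the number of groups $k$ is fixed. We prove that the same test remains valid when $k$ grows as fast as $n^{2/3}$, up to a power of $\log n$. The design is restricted only through its largest leverage, and the errors may be skewed, correlated within clusters, and without a fourth moment. We also obtain the local power, and the null distribution when the working correlation is estimated or misspecified. The exponent $2/3$ cannot be increased, even for independent Gaussian data with known groups. In that case we find the limiting type 1 error at $k\asymp n^{2/3}$, and show that beyond this rate it tends to 0 or 1 according to the imbalance of the groups.

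**Key words:** Heteroscedasticity; Increasing dimension; Least absolute deviation; Scale test.

## 1. Introduction

Variance heterogeneity across genotype groups is used in association studies as indirect evidence of interaction. One variant defines three groups, but haplotypes, multi-locus genotypes and study sites can define hundreds. Membership may be known only through probabilities, and subjects may be related. It is then important to know how many groups a scale test can support.

The test of Levene (1960) applies analysis of variance to absolute residuals, and Brown and Forsythe (1974) proposed centring at group medians; see Gastwirth et al. (2009) for a review. Carroll and Schneider (1985) showed that median centring gives the correct asymptotic level under skewness. Im (2000) and Machado and Santos Silva (2000) studied the corresponding regression problem. Soave and Sun (2016) accommodated group probabilities and sample correlation, using least absolute deviation (LAD) regression in stage 1 and generalized least squares in stage 2. Their Theorem 1 gives a $\chi^2_{k-1}$ limit for $(k-1)F$. All of these results hold $k$ fixed.

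For increasing dimension, the general LAD expansions of Welsh (1989) and He and Shao (2000) give normal limits when $k^3/n\to0$, up to logarithms. Sharper expansions exist for locally supported designs (Cattaneo et al., 2024). High-dimensional heteroscedasticity tests have been built from least squares residuals (Bai et al., 2016; Li and Yao, 2019) and from expectiles (Zhou and Zou, 2023), but these are different statistics, analysed for independent errors. The ratio $k^{3/2}/n$ is known to govern chi-squared approximation for smooth likelihood ratios (Portnoy, 1988; Chardon et al., 2026). We know of no corresponding result for a test based on absolute LAD residuals.

Here we show that $2/3$ is the critical exponent for $gS$. Section 2 states the results, Section 3 gives examples, and the Appendices contain the proofs.

## 2. Methodology

### 2.1 Notation and Statistical Model

Let $y=X\beta+\varepsilon$, where $X$ is a nonrandom $n\times k$ matrix of rank $k\ge2$ with first column $\mathbf 1$. The other columns may be group indicators, group probabilities or any other covariates. Write $\mathcal X$ for the column space, $H$ for the projection onto it, and $h=\max_iH_{ii}\ge k/n$.

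Stage 1 takes any LAD solution $\widehat\beta$ and forms $d_i=|y_i-x_i^T\widehat\beta|$. Given a working matrix $\Sigma$, put
$$A_1=\Sigma^{-1}X(X^T\Sigma^{-1}X)^{-1}X^T\Sigma^{-1},\qquad A=A_1-\frac{\Sigma^{-1}\mathbf 1\mathbf 1^T\Sigma^{-1}}{\mathbf 1^T\Sigma^{-1}\mathbf 1}.$$
The stage 2 statistic of Soave and Sun is
$$F(d)=\frac{d^TAd/(k-1)}{d^T(\Sigma^{-1}-A_1)d/(n-k)}.$$
For the vector $|\varepsilon|$ of absolute errors, define
$$\mu=E|\varepsilon|,\quad V=\operatorname{Cov}(|\varepsilon|),\quad \sigma^2=\operatorname{tr}(\Sigma^{-1}V)/n,\quad \lambda=\mu^TA\mu/\sigma^2.$$
The stage 2 model is $\mu\in\mathcal X$. The null hypothesis is $\mu\propto\mathbf 1$, in which case $\lambda=0$.

Everything may depend on $n$ except the constants $m$, $K$ and $\tau>0$ below.

ASSUMPTION 1. The sample consists of clusters $J$ of size at most $m$, and the vectors $\varepsilon_J$ are independent. The matrix $\Sigma$ is block diagonal along the clusters, with eigenvalues in $[1/K,K]$.

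ASSUMPTION 2. For every nonempty subset $S$ of a cluster, $\varepsilon_S$ has a density on $[-2\tau,2\tau]^S$ with values in $[1/K,K]$. Each $\varepsilon_i$ has median zero, and its density $f_i$ is $K$-Lipschitz on $[-2\tau,2\tau]$.

ASSUMPTION 3. $E|\varepsilon_i|^3\le K$, and $E(\varepsilon_i^2\mid\varepsilon_S=t)\le K$ for every subset $S$ of the cluster of $i$ and $t\in[-\tau,\tau]^S$.

ASSUMPTION 4. $nh^2(\log n)^{c_0}/\sqrt k\to0$, where $c_0$ is the constant in Theorem 1.

If $h=O(k/n)$, Assumption 4 reads
$$k^{3/2}(\log n)^{c_0}/n\to0 .$$
This is the case for known groups of comparable sizes. It is also the case for an $n\times k$ matrix $P$ of group probabilities with $\lambda_{\min}(P^TP)\ge cn/k$, because the rows of $P$ have norm at most one.

### 2.2 The $gS$ Test with a Growing Number of Groups

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Suppose that Assumptions 1–4 hold, $\mu\in\mathcal X$ and $\lambda=O(\sqrt k)$.*

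*(i) $(k-1)\{F(d)-F(|\varepsilon|)\}=o_p(\sqrt k)$.*

*(ii) With $G\sim\mathcal N(\mu,V)$,*
$$\sup_x\big|\Pr\{(k-1)F(d)\le x\}-\Pr(G^TAG/\sigma^2\le x)\big|\to0 .$$

*(iii) If $V=\sigma_0^2\Sigma$ for a constant $\sigma_0>0$, or more generally if $h\|V-\sigma_0^2\Sigma\|_F^2\to0$, then*
$$\sup_x\big|\Pr\{(k-1)F(d)\le x\}-\Pr\{\chi^2_{k-1}(\lambda)\le x\}\big|\to0 .$$

With $k$ fixed and $\lambda=0$, part (iii) is the conclusion of Soave and Sun. They assume asymptotic normality of $\widehat\beta$ and four moments; we use the local density conditions and three moments.

Part (iii) also gives the local power. Multiply null errors having $V=\sigma_0^2\Sigma$ by $1+\gamma_i$, where $\gamma\in\mathcal X$ and $\|\gamma\|^2=O(\sqrt k)$. Then $\|\gamma\|_\infty^2$ and $h\|V-\sigma_0^2\Sigma\|_F^2$ are both $O(h\sqrt k)=o(1)$, so the noncentral approximation applies.

### 2.3 Estimated Sample Correlation

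Let $\Sigma(\rho)=I+\sum_q\rho_qW_q$, for a fixed number of symmetric matrices $W_q$ that have bounded entries and are block diagonal along the clusters.

**Corollary 1.** *Under the null hypothesis, suppose that the conditions of Theorem 1 hold for $\Sigma=\Sigma(\rho_0)$, and that $\widehat\rho-\rho_0=O_p(n^{-1/3})$. Then parts (ii) and (iii) remain true when $F(d)$ is computed with $\Sigma(\widehat\rho)$.*

Appendix C verifies this rate for the usual moment estimator.

### 2.4 The Critical Exponent

**Theorem 2.** *Let the errors be independent $\mathcal N(0,1)$, let $\Sigma=I$, and let the groups be known, with odd sizes $n_j$ between fixed positive multiples of $n/k$. Suppose that $k\to\infty$, $n/k\to\infty$ and $(n/k^2)\sum_jn_j^{-1}\to R$. Then*
$$\frac{(k-1)F(d)-k}{\sqrt{2k}}=Z_n+\{\zeta(R)+o_p(1)\}\frac{k^{3/2}}n,\qquad \zeta(R)=\frac{(3\pi-8)R-(5\pi-8)}{8\sqrt2\,(1-2/\pi)},$$
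*where $Z_n\to\mathcal N(0,1)$ in distribution.*

*Hence, if $k^{3/2}/n\to\kappa<\infty$, the nominal level $\alpha$ test has limiting type 1 error $1-\Phi\{z_{1-\alpha}-\kappa\zeta(R)\}$. If $k^{3/2}/n\to\infty$, the limit is 0 for $R<R^*$ and 1 for $R>R^*$, where $R^*=(5\pi-8)/(3\pi-8)\approx5.41$.*

These models satisfy Assumptions 1–3 with $h\asymp k/n$. The exponent $2/3$ in Theorem 1 is therefore best possible.

## 3. Examples

**Twin pairs.** After centring at the median, the Gaussian copula models with normal, $t_4$ and $\chi^2_4$ margins simulated by Soave and Sun satisfy Assumptions 2 and 3. The $t_4$ model has no fourth moment.

Consider their comparison of $n_1$ monozygotic with $n_2$ dizygotic pairs. Let $r_1$ and $r_2$ be the within-pair correlations of $|\varepsilon|$, and use their pooled average as the working correlation. Theorem 1(ii) gives the null law
$$\frac{n_1+n_2+n_2r_1+n_1r_2}{n_1+n_2+n_1r_1+n_2r_2}\,\chi^2_1 .$$
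Their Gaussian setting has $r_1=0.521$ and $r_2=0.224$. For $n_2=2n_1$ the factor is 1.075, and the nominal 5% test has limiting size 0.059. This agrees with the values 0.058 and 0.061 in their Web Table 1.

**Many groups.** The quantity $R$ is the ratio of the arithmetic to the harmonic mean of the group sizes. Balanced designs have $\zeta(1)\approx-1.53$. At $\kappa=0.4$, the value for 100 groups of size 25, the limiting size of the 5% test is 0.012. If instead half of the groups are 25 times as large as the others, then $R=6.76$ and the test is anticonservative.

## 4. Discussion

Neither group uncertainty nor correlation within bounded clusters lowers the critical exponent below that of the classical one-way layout. The shift in Theorem 2 comes from unequal biases of the absolute residuals and from their correlation within groups. These two effects motivated the small-sample adjustments of Keyes and Levy (1997) and O'Neill and Mathews (2000). Theorem 2 identifies when they accumulate to first order.

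A logarithmic gap remains between Theorems 1 and 2, and we have not optimized $c_0$. Clusters of unbounded size are not covered.

## Appendix A: A Stable Approximation to the Stage 1 Fit

We approximate the LAD fit by proximal point iterates (Rockafellar, 1976) for a smoothed loss. Stability through regularization is an idea of Bousquet and Elisseeff (2002). For leave-one-out analysis of robust regression and of iterates, see El Karoui et al. (2013) and Tan and Bellec (2026). Lemma 2 combines the sign invariance of LAD (Koenker and Bassett, 1978) with covering estimates of the kind used by Rudelson (1999).

**Conventions.** Rescale so that $\tau=1$, put $\ell=\log n$, and take $n$ large. Constants $c,C$ do not depend on $n$. We write $Z\prec b$ if $\Pr(|Z|>b\ell^p)\to0$ for an absolute exponent $p$, and $\ell^{O(1)}$ for such a power. No such exponent depends on $c_0\ge10$, which is chosen last. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. The $i$th column of a matrix $M$ is $M_i$, and $\circ$ is the coordinatewise product.

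Since $k\le nh$, Assumption 4 gives
$$nh^3\ell^{2c_0}\to0,\qquad k\le nh=o(n^{2/3}\ell^{-2c_0/3}).\tag{1}$$
For $u\in\mathcal X$ we have $u_i=\langle H_i,u\rangle$, and so $\|u\|_\infty\le\sqrt h\|u\|$.

Besides classical scalar inequalities, we use three results.

* **(T1)** Let $Z$ be a function of independent variables, and $Z_J$ its infimum over the $J$th variable. If $\sum_J(Z-Z_J)^2\le v$, then $\Pr(Z-EZ>x)\le e^{-x^2/(2v)}$ (Boucheron et al., 2013, Theorem 6.7).
* **(T2)** For any norm $\|\cdot\|_*$, the Euclidean unit ball is covered by $\exp\{C(E\|g\|_*)^2/x^2\}$ balls of $\|\cdot\|_*$-radius $x$, where $g$ is standard Gaussian (dual Sudakov inequality; Ledoux and Talagrand, 1991, Section 3.3).
* **(T3)** Let $Z_J$ be independent centred $n\times n$ matrices with $\|Z_J\|\le b$, and let $v$ bound the norms of $\sum EZ_JZ_J^T$ and $\sum EZ_J^TZ_J$. Then $\Pr(\|\sum Z_J\|\ge x)\le2n\exp\{-x^2/(2v+2bx/3)\}$ (Tropp, 2012, Theorem 1.6).

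Let $z_i$ be $\varepsilon_i$ clipped to $[-1,1]$, let $s_i=\operatorname{sign}(z_i)$, and put $L(u)=\sum_i|z_i-u_i|$. For $|x|\le1$,
$$\Delta_i(x):=|\varepsilon_i-x|-|\varepsilon_i|=|z_i-x|-|z_i|.$$
Let $\nu$ be Lebesgue measure on $(-1,1)$ plus unit masses at $\pm1$. By Assumption 2, the density of $z_J$ with respect to $\nu^{\otimes J}$ lies in $[1/K,K]$. For the lower bound, integrate the clipped coordinates over $\pm[1,2]$. For the upper bound, use the marginal density of the unclipped ones. With Assumption 3, this yields
$$z_i\text{ has conditional }\nu\text{-density in }[c,C]\text{ given }(z_j)_{j\ne i},\qquad E(\varepsilon_i^2\mid z)\le C.\tag{2}$$

Set
$$T=\lceil\ell^3\rceil,\qquad\delta=h\ell^7,\qquad\theta_0=\sqrt h\,\ell^4,\qquad\psi(x)=\tanh(x/\delta).$$
Define $L_\delta(u)=\delta\sum_i\log[2\cosh\{(z_i-u_i)/\delta\}]$. Starting from $u^0=0$, let $u^t$ minimize $L_\delta(u)+\frac12\|u-u^{t-1}\|^2$ over $\mathcal X$. Equivalently,
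$$u^t=u^{t-1}+H\psi(z-u^t).\tag{3}$$

**Lemma 1.** *For $t\le T$:*

*(a) changing $z$ in one cluster changes each $u_i^t$ by at most $\delta$;*

*(b) $\Pr\{|\langle a,u^t-Eu^t\rangle|>x\|a\|\}\le2e^{-cx^2/T^2}$ for every fixed $a$;*

*(c) $\|Eu^t\|\le C\sqrt n\,h\ell^{10}$.*

*Proof.* (a) Fix $z$. For each $J$, take any $z^{(J)}$ differing from $z$ only in $J$, and put $v_J^t=u^t(z^{(J)})-u^t(z)$. By (3) and the mean value theorem,
$$v_J^t=v_J^{t-1}+Hp_J-HD_Jv_J^t .$$
Here $p_J$ is supported on $J$ with entries in $[-2,2]$. The matrix $D_J$ is diagonal, and its $i$th entry is $\psi'$ at a point within $|v_{J,i}^t|$ of $z_i-u_i^t$. Taking the inner product with $v_J^t$ gives
$$\|v_J^t\|^2+\langle v_J^t,D_Jv_J^t\rangle\le(\|v_J^{t-1}\|+2m\sqrt h)\|v_J^t\|.$$
Thus $\|v_J^t\|\le2mt\sqrt h$ and $\langle v_J^t,D_Jv_J^t\rangle\le CT^2h$. In particular $\|v_J^t\|_\infty\le2mTh\le\delta$.

(b) Let $D=\operatorname{diag}\{\psi'(z_i-u_i^t)\}$. Since $\log\psi'$ is $2/\delta$-Lipschitz, $D\preceq CD_J$ and
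$$(I+HDH)v_J^t=v_J^{t-1}+Hp_J+Hq_J,\qquad|q_{J,i}|\le CD_{ii}(v_{J,i}^t)^2/\delta .$$
Put $N_t^2=\sup_{\|a\|=1}\sum_J\langle a,v_J^t\rangle^2$, so that $\sum_J(v_{J,i}^t)^2\le hN_t^2$.

For a unit vector $a\in\mathcal X$, let $a'=(I+HDH)^{-1}a\in\mathcal X$. Then $\|a'\|^2+\langle a',Da'\rangle\le1$, and
$$\langle a,v_J^t\rangle=\langle a',v_J^{t-1}+p_J+q_J\rangle .$$
We have $\sum_J\langle a',p_J\rangle^2\le4m$. By Cauchy–Schwarz,
$$\sum_J\langle a',q_J\rangle^2\le\frac C{\delta^2}\sum_J\langle v_J^t,Dv_J^t\rangle\sum_iD_{ii}a_i'^2(v_{J,i}^t)^2\le\frac{CT^2h^2}{\delta^2}N_t^2 .$$
Hence $N_t\le N_{t-1}+2\sqrt m+C(Th/\delta)N_t$. As $T^2h/\delta\to0$, we obtain $N_t\le CT$, for every $z$ and every choice of the $z^{(J)}$. Apply (T1) to $\pm\langle a,u^t\rangle$.

(c) Put $\Psi_i(x)=E\psi(z_i-x)$. Assumption 2 and the bound $|\psi(x)-\operatorname{sign}x|\le2e^{-2|x|/\delta}$ give
$$|\Psi_i(x)+2f_i(0)x|\le C(\delta+x^2)\quad\text{for all }x.$$
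Compute $u_i^t$ with the cluster of $i$ set to zero, subtract $Eu_i^t$, and call the result $W$. It is independent of $z_i$. By (a) and (b), $|EW|\le\delta$ and $EW^2\le C\delta$.

If $Eu_i^t\ge0$, then $u_i^t\ge W-\delta$, so $E\psi(z_i-u_i^t)\le E\Psi_i(W-\delta)\le C\delta$. Symmetrically, $E\psi(z_i-u_i^t)\ge-C\delta$ if $Eu_i^t\le0$. Take expectations in (3), and then the inner product with $Eu^t$. This gives $\|Eu^t\|\le\|Eu^{t-1}\|+C\sqrt n\,\delta$. ∎

Let $\mathcal K=\{u\in\mathcal X:\|u\|_\infty\le1/2\}$.

**Lemma 2.** *There is a random $u^*\in\mathcal K$ such that, with probability tending to one, for all $u,u'\in\mathcal K$,*
$$L(u)-L(u^*)\ge c\|u-u^*\|^2/\ell-Cn\delta^2,\tag{4}$$
$$\#\{i:|z_i-u_i|\le|u_i-u_i'|+\delta\ell\}\le C(\|u-u'\|_1+n\delta\ell).\tag{5}$$

*Proof.* Round each $z_i$ to a nearest multiple $z_i^\circ$ of $n^{-3}$. The resulting criterion $L^\circ$ differs from $L$ by at most $n^{-2}\le n\delta^2$. Let $u^*$ be its minimum-norm minimizer on $\mathcal K$, and let $\omega_i=\operatorname{sign}(z_i^\circ-u_i^*)\in\{-1,0,1\}$. Directional derivatives at $u^*$ into $\mathcal K$ are nonnegative. Therefore, for $u^*+v\in\mathcal K$,
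$$L^\circ(u^*+v)-L^\circ(u^*)\ge2\sum_{\omega_i\ne0}(\omega_iv_i-|z_i^\circ-u_i^*|)_+ .\tag{6}$$

Suppose that $(u,o)$ is a possible value of $(u^*,\omega)$. The increments of $L^\circ$ near $u$ depend only on $\operatorname{sign}(z^\circ-u)$. By convexity, being the minimum-norm minimizer is a local property. Hence the event $\{(u^*,\omega)=(u,o)\}$ equals the product event $\{\operatorname{sign}(z^\circ-u)=o\}$. The clusters thus remain independent given $(u^*,\omega)$, and (2) gives
$$\Pr(|z_i^\circ-u_i^*|\le\theta/4\mid u^*,\omega)\ge c\theta\qquad(\omega_i\ne0,\ \delta\le\theta\le1).\tag{7}$$

Consider the levels $\theta=2^j\delta\le1$, $j\ge0$, of which there are at most $2\ell$, and the integers $N\le n$ with $N\theta\ge\ell^2$. For each pair $(\theta,N)$, cover $\{v\in\mathcal X:\|v\|^2\le16\ell N\theta^2\}$ by sup-norm balls of radius $\theta/4$. A standard Gaussian vector in $\mathcal X$ has expected sup norm at most $C\sqrt{h\ell}$. By (T2), the logarithm of the number of balls can be taken at most $CNh\ell^2=o(N\theta)$.

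For each centre $v'$ with at least $N$ coordinates satisfying $|v_i'|\ge3\theta/4$, fix $\lceil N/m\rceil$ such indices in distinct clusters. The event $z_i=\operatorname{sign}v_i'$ has probability at least $c$ and forces $\omega_i=\operatorname{sign}v_i'$. By Chernoff's inequality, at least $cN$ of the indices have this sign, except with probability $e^{-cN}$. By (7) and a conditional Chernoff bound, at least $cN\theta$ of those also have $|z_i^\circ-u_i^*|\le\theta/4$, except with probability $e^{-cN\theta}$. Summed over all centres, $\theta$ and $N$, the failure probability is at most $Cn\ell e^{-c\ell^2}$.

Now let $v=u-u^*$. We may assume $\|v\|^2\ge2n\delta^2$, since otherwise (4) is immediate. Coordinates below $\delta$ then contribute at most half of $\|v\|^2$. So for some level $\theta$, the number $N$ of indices with $\theta\le|v_i|<2\theta$ satisfies $\|v\|^2\le16\ell N\theta^2$. Since $\theta\le\sqrt h\|v\|$, we also have $N\theta\ge\|v\|/(16\ell\sqrt h)\ge\ell^2$.

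Take the centre $v'$ within $\theta/4$ of $v$. Each of the $cN\theta$ indices found above has $\omega_iv_i\ge\theta/2$. The right side of (6) is therefore at least $cN\theta^2\ge c\|v\|^2/\ell$, which proves (4).

For (5), take a sup-norm $1/n$-net of $\mathcal K$ with at most $(3n)^k$ points. For a pair $u,u'$ in the net, the count with its threshold increased by $3/n$ has mean at most $C(\|u-u'\|_1+n\delta\ell)$. It splits into $m$ sums of independent indicators. Each sum exceeds twice its mean plus $10k\ell$ with probability at most $e^{-10k\ell}$. A union bound and $k\le n\delta$ finish the proof. ∎

Define
$$\widehat u=X(\widehat\beta-\beta),\qquad\bar u=u^T-Eu^T,\qquad e=\widehat u-\bar u,\qquad\bar s=\operatorname{sign}(z-\bar u).$$
Let $\widehat s$ be the minimum-norm maximizer of $\langle z,o\rangle$ subject to $Ho=0$ and $\|o\|_\infty\le1$. The set $\mathcal F=\{i:\widehat s_i\ne\bar s_i\}$ depends only on $z$.

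**Lemma 3.** *W.o.p., $\|\bar u\|_\infty\le\theta_0$. Moreover,*
$$\|e\|\prec\sqrt n\,h,\qquad|\mathcal F|\prec nh,$$
*and, with probability tending to one, for all $i$,*
$$|\Delta_i(\widehat u_i)-\Delta_i(\bar u_i)+\bar s_ie_i|\le2|e_i|\,1\{i\in\mathcal F\}.\tag{8}$$

*Proof.* The first claim is Lemma 1(b) with $a=H_i$. Together with Lemma 1(c) and (1), the same argument gives $\max_{t\le T}\|u^t\|_\infty\le1/8$ w.o.p.

We have $0\le L_\delta(u)-L(u)\le\delta\sum_ie^{-2|z_i-u_i|/\delta}$, which is at most $Cn\delta^2\ell$ on $\mathcal K$ by (5). Strong convexity of the problem defining $u^t$ gives
$$2\{L_\delta(u^t)-L_\delta(u^*)\}+\|u^t-u^*\|^2\le\|u^{t-1}-u^*\|^2 .$$
By (4),
$$(1+c/\ell)\|u^t-u^*\|^2\le\|u^{t-1}-u^*\|^2+Cn\delta^2\ell .$$
Hence $\|u^T-u^*\|^2\le ne^{-c\ell^2}+Cn\delta^2\ell^2$, and $\|u^*\|_\infty\le1/4$ by (1).

By (4) again, any $u\in\mathcal K$ with $L(u)\le L(u^*)$ has $\|u-u^*\|^2\le Cn\delta^2\ell$, and therefore $\|u\|_\infty<1/2$. On the segment from $u^*$ to $\widehat u$, the LAD criterion is at most its value at $u^*$. On $\mathcal K$ it equals $L$ up to a constant. The segment thus cannot leave $\mathcal K$, so $\|\widehat u-u^*\|^2\le Cn\delta^2\ell$. With Lemma 1(c), this bounds $e$.

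It also follows that $\widehat u$ is a local, hence global, minimizer of $L$ on $\mathcal X$. Linear programming duality gives $|z_i-\widehat u_i|=\widehat s_i(z_i-\widehat u_i)$ for every $i$. This implies (8), and also $\mathcal F\subseteq\{i:|z_i-\bar u_i|\le|e_i|\}$. Now apply (5) with $\|e\|_1\le\sqrt n\|e\|$. ∎

## Appendix B: The Estimation Effect in Stage 2

Write $\xi=|\varepsilon|-\mu$, $\Delta=d-|\varepsilon|=(\Delta_i(\widehat u_i))_i$ and $\bar\Delta=(\Delta_i(\bar u_i))_i$. Then $\|\Delta-\bar\Delta\|\le\|e\|$ and $\|\Delta\|^2\prec nh$.

Let $H'$ be the projection onto $\Sigma^{-1}\mathcal X$. Since $H'\preceq K^2\Sigma^{-1}H\Sigma^{-1}$ and the blocks have bounded size, $H'_{ii}\le Ch$. Put
$$\Gamma=\operatorname{diag}\{2f_i(0)\},\qquad B=X(X^T\Gamma X)^{-1}X^T .$$
We have $0\preceq A\preceq A_1\preceq CH'$ and $0\preceq B\preceq CH$. Thus $A$ and $B$ have bounded operator norms, entries $O(h)$ and column norms $O(\sqrt h)$.

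Let $S=\{i:|z_i|\le\theta_0\}$. We claim that w.o.p.
$$\|H'\operatorname{diag}(o)H\|\le C\theta_0\quad\text{for all }o\in[-1,1]^n\text{ equal to }s\text{ outside }S.\tag{9}$$
Indeed, let $P,P'\in\{H,H'\}$, and let each $\chi_i$ be a bounded centred function of $z_i$. Then (T3), with $b,v\le Ch$, gives $\|P\operatorname{diag}(\chi)P'\|\le\sqrt h\,\ell$ w.o.p. Apply this to $\chi=s$ and to the centred indicator of $S$. The second choice gives $\|P\operatorname{diag}(1_S)\|^2\le C\theta_0$, which bounds the contribution of $o-s$.

Call a vector $a=a(z)$ *regular* if it is bounded by a power of $n$ on $[-1,1]^n$ and, w.o.p.,
$$\|a(z)\|_\infty\le\ell^{O(1)},\qquad\|a(z')-a(z)\|_\infty\le\sqrt h\,\ell^{O(1)}$$
for all $z'$ differing from $z$ in at most two clusters. Sums and coordinatewise products of regular vectors are regular. By Lemma 1, $\bar u/\sqrt h$ is regular. Define
$$g_i(x)=\operatorname{sign}(z_i-x)-s_i-E\operatorname{sign}(z_i-x),$$
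where the expectation is taken at fixed $x$, so that $Eg_i(x)=0$.

**Lemma 4.** *If $a$ is regular, then uniformly in $t\in[0,1]$,*
$$E\Big|\sum_ia_ig_i(t\bar u_i)\Big|\le(nh+\sqrt n)\,\ell^{O(1)}.$$

*Proof.* Put $Y_i=a_ig_i(t\bar u_i)$. A superscript $J$ or $JJ'$ means that $a$ and $\bar u$ are evaluated with those clusters set to zero, while $g_i$ still uses the true $z_i$.

Let $i\in J$. W.o.p., all the arguments of $g_i$ involved lie in $[-2\theta_0,2\theta_0]$, and removing a cluster moves them by at most $\delta$. Hence, w.o.p.,
$$|Y_i-Y_i^J|\le U_i(t\bar u_i^J),\qquad|Y_i^J-Y_i^{JJ'}|\le U_i(t\bar u_i^{JJ'}),$$
where
$$U_i(x)=\ell^{O(1)}\big[\sqrt h\,1\{|z_i|\le2\theta_0\}+1\{|z_i-x|\le\delta,\ |z_i|<1\}+\delta\big].$$
For each fixed $x$, $EU_i(x)\le h\ell^{O(1)}$. The exceptional events contribute negligibly to expectations, because all variables are polynomially bounded. So replacing every $Y_i$ by $Y_i^J$ costs at most $nh\ell^{O(1)}$ in $L^1$.

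The variable $Y_i^J$ has mean zero given the data outside $J$, and so does $Y_i^{JJ'}$. The latter also does not depend on $z_{J'}$. For $j\in J'\ne J$, it follows that
$$E(Y_i^JY_j^{J'})=E\{(Y_i^J-Y_i^{JJ'})(Y_j^{J'}-Y_j^{JJ'})\}.$$
Given the data outside $J\cup J'$, the bounds $U_i$ and $U_j$ for the two factors are independent. This expectation is thus at most $h^2\ell^{O(1)}$ in absolute value. The at most $mn$ pairs within clusters contribute $n\ell^{O(1)}$. The second moment of the replaced sum is therefore at most $(n^2h^2+n)\ell^{O(1)}$. ∎

**Lemma 5.** *Put $\epsilon_n=nh^2+\sqrt n\,h$. Then*

*(a) $\Delta^TA\Delta\prec nh^2$;*

*(b) $\xi^TA\Delta\prec\epsilon_n$;*

*(c) $\xi^TW\Delta\prec nh+\sqrt n$ for every nonrandom symmetric $W$ that has bounded entries and is block diagonal along the clusters.*

*Proof.* (a) W.o.p., $\bar\Delta=-o\circ\bar u$ with $o$ as in (9). Hence
$$\|H'\bar\Delta\|\le C\theta_0\|\bar u\|\prec\sqrt n\,h.\tag{10}$$
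Combine this with $\|\Delta-\bar\Delta\|\le\|e\|$.

(b) Let $\eta=E(\xi\mid z)$. By (2), we may take each $\eta_J$ to be a bounded centred function of $z_J$. Put
$$w=A\eta,\qquad b=Bs,\qquad r=\bar u-b .$$
By Hoeffding's inequality, $w/\sqrt h$ and $b/\sqrt h$ are regular, and hence so is $r/\sqrt h$.

*Step 1: reduction to $\langle w,\bar\Delta\rangle$.* By (8),
$$|\xi^TA(\Delta-\bar\Delta)|\le\|e\|\{\|H\operatorname{diag}(\bar s)A\xi\|+2\|(A\xi)_{\mathcal F}\|\}.$$
The first norm in braces is $\prec\sqrt{hk}\le\sqrt n\,h$, by (9) and $E\|A\xi\|^2\le Ck$. The clusters are independent given $z$, so (2) gives
$$E\{\|(A\xi)_{\mathcal F}\|^2\mid z\}\le|\mathcal F|(\|w\|_\infty^2+Ch)\prec nh^2 .$$
Thus $\xi^TA(\Delta-\bar\Delta)\prec nh^2$. Given $z$, the variable $(\xi-\eta)^TA\bar\Delta$ is centred, with variance at most $C\|A\bar\Delta\|^2\prec nh^2$ by (10). It remains to bound $\langle w,\bar\Delta\rangle$.

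*Step 2: expansion.* For $|x|\le1/2$,
$$\operatorname{sign}(z_i-x)=s_i-\Gamma_{ii}x+g_i(x)+O(x^2).\tag{11}$$
Integrating,
$$\Delta_i(x)=-s_ix+\tfrac12\Gamma_{ii}x^2-x\int_0^1g_i(tx)\,dt+O(|x|^3).$$
Apply Lemma 4 to $a=w\circ\bar u/h$, and note that $\sum_i|w_i||\bar u_i|^3\prec nh^2$. Substituting $\bar u=b+r$ shows that, up to an error $\prec\epsilon_n$,
$$\langle w,\bar\Delta\rangle=\Pi-\langle q,r\rangle+\tfrac12\sum_i\Gamma_{ii}w_ir_i^2,\tag{12}$$
where
$$\Pi=\sum_iw_i(-s_ib_i+\tfrac12\Gamma_{ii}b_i^2),\qquad q=w\circ(s-\Gamma b).$$

*Step 3: the term quadratic in $r$.* Let $a$ be regular with values in $\mathcal X$. Then $\langle a,\widehat s\rangle=0$ and $\langle a,s\rangle=\langle a,\Gamma b\rangle$. Equation (11) at $x=\bar u_i$, with Lemmas 3 and 4, gives
$$\langle a,\Gamma r\rangle=\sum_ia_ig_i(\bar u_i)-\langle a,\bar s-\widehat s\rangle+O(\|a\|_\infty\|\bar u\|^2)\prec nh+\sqrt n.\tag{13}$$
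The choice $a=r/\sqrt h$ yields $\|r\|^2\prec\sqrt h(nh+\sqrt n)$. The last term of (12) is therefore $\prec\epsilon_n$.

*Step 4: the term linear in $r$.* We have $|Eq_i|\le Ch$. By Lemma 1(b), $E\langle a,r\rangle^2\le CT^2\|a\|^2$ for fixed $a$. Hence $\langle Eq,r\rangle\prec\sqrt n\,h$.

Put $v=B(q-Eq)\in\mathcal X$. Since $B\Gamma r=r$, we have $\langle q-Eq,r\rangle=\langle v,\Gamma r\rangle$. By (13), this is $\prec\epsilon_n$ provided that $v/h$ is regular.

To check regularity, write $v_i=\eta^TMs-E\eta^TMs$, where $M=A\operatorname{diag}(B_i)(I-\Gamma B)$. The bounds on $A$ and $B$ give $\|M\|_F\le Ch$. Row $j$ of $M$ is $(A_j\circ B_i)^T(I-\Gamma B)$, and column $j$ is $B_{ij}A_j-A(B_i\circ\Gamma B_j)$. Both have norm at most $Ch^{3/2}$. By Hoeffding's inequality, $\|Ms\|_\infty$ and $\|M^T\eta\|_\infty$ are at most $h^{3/2}\ell$ w.o.p. On that event, changing two clusters changes $v_i$ by at most $Ch^{3/2}\ell$.

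Next order the clusters. Then $v_i$ is the sum of the martingale differences
$$\eta_J^TM_{JJ}s_J-E\eta_J^TM_{JJ}s_J+\eta_J^T\sum_{J'<J}M_{JJ'}s_{J'}+\Big(\sum_{J'<J}\eta_{J'}^TM_{J'J}\Big)s_J .$$
W.o.p., the predictable coefficients of $\eta_j$ and $s_j$ are at most $\ell$ times the norms of row $j$ and column $j$, respectively. Truncate them at these levels and apply Azuma's inequality. This gives $|v_i|\le\ell^2\|M\|_F\le Ch\ell^2$ w.o.p., so $v/h$ is regular.

*Step 5: the polynomial $\Pi$.* The moment $E(\eta_js_ls_{l'})$ vanishes unless all three indices lie in one cluster. Consequently $E(w_is_ib_i)$ and $E(w_ib_i^2)$ are $O(h^2)$, and $|E\Pi|\le Cnh^2$.

Regard $\Pi$ as a cubic polynomial in $(\eta,s)$. Its gradients are
$$\nabla_\eta\Pi=-A\operatorname{diag}(s)b+\tfrac12A\Gamma(b\circ b),\qquad\nabla_s\Pi=-w\circ b-B\operatorname{diag}(s)w+B\Gamma(w\circ b).$$
By (9), both have norm at most $\sqrt n\,h\ell^{O(1)}$ w.o.p.

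When $\|w\|_\infty,\|b\|_\infty\le1$, every second or third partial derivative is bounded by a fixed number of sums $C\sum_i|M_{ij}M'_{il}|$, with $M\in\{A,B\}$ and $M'\in\{A,B,I\}$. Each such sum is $O(h)$. Resampling cluster $J$ thus changes $\Pi$ by at most $C(\|\nabla_J\Pi\|+h)$, where $\nabla_J$ collects the derivatives in that cluster. The Efron–Stein inequality gives $\operatorname{Var}\Pi\le nh^2\ell^{O(1)}$. So $\Pi\prec\epsilon_n$, which proves (b).

(c) Put $a=W\xi$ and $p=a\circ s$. W.o.p.,
$$|\langle a,\Delta\rangle|\le\|H(p-Ep)\|\|\bar u\|+|\langle Ep,\bar u\rangle|+2\theta_0\sum_{i\in S}|a_i|+\|a\|\|e\|.$$
We have $E\|H(p-Ep)\|^2\le Ck$, and (2) gives $E\sum_{i\in S}|a_i|\le Cn\theta_0$. The first, third and fourth terms are therefore $\prec nh$. The second is $\prec\sqrt n$ by Lemma 1(b). ∎

## Appendix C: Asymptotic Distribution of $gS$

*Proof of Theorem 1.* The eigenvalues of $V$ lie in $[c,C]$. The upper bound follows from Assumption 3, and the lower bound from the density bound on $[0,1]^J$. Thus $\sigma^2\in[c,C]$.

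(i) By Lemma 5(a,b) and Cauchy–Schwarz,
$$d^TAd-|\varepsilon|^TA|\varepsilon|=2\mu^TA\Delta+2\xi^TA\Delta+\Delta^TA\Delta\prec nh^2+(1+\sqrt\lambda)\sqrt n\,h .$$
This is $o_p(\sqrt k)$ once $c_0$ is large enough.

The matrix $\Sigma^{-1}-A_1$ annihilates $\mu$. Also $\xi^TA_1\xi=O_p(k)$ and $\|\Delta\|^2\prec nh$. Lemma 5(c) then gives
$$d^T(\Sigma^{-1}-A_1)d-\xi^T\Sigma^{-1}\xi\prec nh+\sqrt n .$$
For independent centred summands, the von Bahr–Esseen inequality states that $E|\sum Y_J|^{3/2}\le2\sum E|Y_J|^{3/2}$. It gives $\xi^T\Sigma^{-1}\xi=n\sigma^2+O_p(n^{2/3})$. By (1), the denominator of $F(d)$ is
$$\sigma^2+O_p(n^{-1/3})=\sigma^2+o_p(k^{-1/2}).$$
The same holds for $F(|\varepsilon|)$. Both numerator forms are $O_p(k)$, so (i) follows, together with
$$(k-1)F(d)=|\varepsilon|^TA|\varepsilon|/\sigma^2+o_p(\sqrt k).\tag{14}$$

(ii) Since $\operatorname{tr}A\le Ck$, we have $\sum_J\|A_{JJ}\|^{3/2}\le Ck\sqrt h$. The von Bahr–Esseen inequality gives
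$$\sum_J\xi_J^TA_{JJ}\xi_J=\operatorname{tr}(AV)+O_p\{\sqrt k(kh^2)^{1/6}\}=\operatorname{tr}(AV)+o_p(\sqrt k).$$
The same is true with $G-\mu$ in place of $\xi$. The remaining random part of the quadratic form is
$$2\mu^TA\xi+\sum_{J\ne J'}\xi_J^TA_{JJ'}\xi_{J'},$$
which is affine in each $\xi_J$.

Replace the $\xi_J$ one at a time by Gaussian vectors with the same covariances, following Lindeberg's method as in Rotar' (1979). By the Marcinkiewicz–Zygmund inequality, the coefficient of $\xi_j$ at any stage has third absolute moment at most $C\{|(A\mu)_j|^3+A_{jj}^{3/2}\}$. Divide the form by $\sqrt k$ and apply a test function with three bounded derivatives. The total replacement error is at most
$$Ck^{-3/2}\sum_j\{|(A\mu)_j|^3+A_{jj}^{3/2}\}\le Ck^{-3/2}\sqrt h\,(\lambda^{3/2}+k)\to0 .$$

The variable $G^TAG$ has the law of $\sum_{j=1}^{k-1}a_j(Z_j+b_j)^2$, with independent standard normal $Z_j$, weights $a_j\in[c,C]$ and $\sum b_j^2=O(\sqrt k)$. Thus every subsequence has a further subsequence along which $\{G^TAG-\operatorname{tr}(AV)\}/\sqrt k$ has a continuous limit law. The limit is a shifted weighted noncentral chi-square if $k$ stays bounded, and is normal if $k\to\infty$. Pólya's theorem and (14) prove (ii).

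(iii) Put $D=V-\sigma_0^2\Sigma$, and write $A=\Sigma^{-1/2}UU^T\Sigma^{-1/2}$ with $U^TU=I_{k-1}$. As $D$ is block diagonal,
$$\operatorname{tr}(ADAD)\le\sum_{J,J'}\|A_{JJ'}\|_F^2\|D_{JJ}\|\|D_{J'J'}\|\le Ch\|D\|_F^2\to0 .$$
Also $\sqrt k|\sigma^2-\sigma_0^2|\le C\sqrt{k/n}\,\|D\|_F\to0$. So the Gaussian vector $U^T\Sigma^{-1/2}G/\sigma$ has covariance $I+o(1)$ in Frobenius norm, and its mean has squared length $\lambda$. By Pinsker's inequality, the law of its squared length is within $o(1)$ of $\chi^2_{k-1}(\lambda)$ in total variation. ∎

*Proof of Corollary 1.* Express $A(\rho)$ using an orthonormal basis of $\mathcal X$ and the vector $\mathbf 1/\sqrt n$. Near $\rho_0$, its derivatives of order at most four have bounded norm, have rank $O(k)$, and annihilate $\mathbf 1$.

Lemma 1(b) gives $E\|\bar u\|^2\le CT^2k$, so $\|\Delta\|^2\prec k$. Each derivative $M$ at $\rho_0$ therefore satisfies $d^TMd=(\xi+\Delta)^TM(\xi+\Delta)\prec k$. A third-order Taylor expansion, with $\|d\|^2=O_p(n)$, gives
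$$d^T\{A(\widehat\rho)-A(\rho_0)\}d\prec kn^{-1/3},$$
which is $o_p(\sqrt k)$ by (1).

The residual sum of squares is $\min_{u\in\mathcal X}(d-u)^T\Sigma(\rho)^{-1}(d-u)$. It changes by a factor $1+O_p(n^{-1/3})$. Hence (14) still holds, and the rest of the proof is unchanged. ∎

To obtain an estimator with this rate, assume identical marginal distributions. Let $W$ be the 0–1 matrix of a class of within-cluster pairs, with $N_W\ge cn$ nonzero entries, and let $\widetilde d$ be $d$ minus its sample mean. The means of $\xi$ and $\Delta$ are $\prec\sqrt h$, and $\xi^TW\mathbf 1=O_p(\sqrt n)$. Lemma 5(c) and the von Bahr–Esseen inequality then give
$$\widetilde d^TW\widetilde d=\operatorname{tr}(WV)+O_p(n^{2/3}),$$
and likewise with $I$ in place of $W$. So $\widehat\rho=(\widetilde d^TW\widetilde d/N_W)/(\|\widetilde d\|^2/n)$ estimates the average correlation of $|\varepsilon|$ over those pairs with error $O_p(n^{-1/3})$.

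## Appendix D: The Critical Regime

*Proof of Theorem 2.* Put $a=\sqrt{2/\pi}$, so that $\sigma^2=1-a^2$.

*Moments for one group.* Consider a group of odd size $N$, with error median $t$ and $S=\sum_i|\varepsilon_i-t|$. The moments of $\sqrt N\,t$ converge to those of $\mathcal N(0,a^{-2})$ (Chu and Hotelling, 1955). Given $t$, the observations above and below it form independent samples from the two truncated normal laws. With $M=\Phi'/(1-\Phi)$,
$$E(S\mid t)=\frac{N-1}2\{M(t)+M(-t)\},\qquad\operatorname{Var}(S\mid t)=\frac{N-1}2\{2-M'(t)-M'(-t)\}.$$
The equation $M'=M(M-t)$ gives
$$M(0)=a,\quad M'(0)=a^2,\quad M''(0)=2a^3-a,\quad M'''(0)=6a^4-4a^2 .$$
Both conditional moments are even in $t$. Since $0<M'<1$, their second-order expansions have remainders $O(Nt^4)$ on the whole line. Therefore
$$ES=Na-\frac1{2a}+o(1),$$
$$\operatorname{Var}S=(N-1)\sigma^2-(3a^2-2)+\frac{(2a^2-1)^2}{2a^2}+o(1)=N\sigma^2+\frac\pi4-1+o(1).$$
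The sample mean $\bar\varepsilon$ is independent of $t-\bar\varepsilon$. Hence
$$E\sum_i(\varepsilon_i-t)^2=N-1+NE(t-\bar\varepsilon)^2=N+\frac\pi2-2+o(1).$$

*Within groups.* These formulas show that the group's sum of squares, $\sum_i(\varepsilon_i-t)^2-S^2/N$, has mean $(N-1)\sigma^2+\pi/2-1+o(1)$. Its square root differs by at most $\sqrt N|t|$ from that of the centred sum of squares of the $|\varepsilon_i|$. Its variance is therefore $O(N)$. Summing over the groups, the within-group mean square is
$$MSW=\sigma^2+\{\pi/2-1+o(1)\}k/n+O_p(n^{-1/2}).\tag{15}$$

*Between groups.* Put
$$Y_j=\frac{S_j-ES_j}{\sqrt{n_j}},\qquad b_j=\frac{ES_j-n_ja}{\sqrt{n_j}},\qquad q_j=\sqrt{n_j/n}.$$
The between-group sum of squares is $SSB=\|(I-qq^T)(Y+b)\|^2$. Since $b_j=-\{1+o(1)\}/(2a\sqrt{n_j})$ uniformly in $j$,
$$\|(I-qq^T)b\|^2=\{(\pi/8)(R-1)+o(1)\}k^2/n .$$
The cross term is $O_p(\|b\|)=O_p(k/\sqrt n)=o_p(\sqrt k)$, and $(q^TY)^2=O_p(1)$.

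Each $S_j=\min_x\sum_i|\varepsilon_i-x|$ is a $\sqrt{n_j}$-Lipschitz function of the Gaussian errors. So the independent variables $Y_j$ are uniformly sub-Gaussian. Moreover, $\sum_i|\varepsilon_i|-S_j$ is nonnegative with bounded mean, so $Y_j\to\mathcal N(0,\sigma^2)$ as $n_j\to\infty$. It follows that $\operatorname{Var}(Y_j^2)\to2\sigma^4$ uniformly in $j$. Lyapunov's theorem gives
$$\sum_jY_j^2=k\sigma^2+\{(\pi/4-1)R+o(1)\}k^2/n+\sigma^2\sqrt{2k}\,Z_n',$$
where $Z_n'\to\mathcal N(0,1)$.

Combining these expansions with (15),
$$SSB-k\,MSW=\sigma^2\sqrt{2k}\{Z_n'+o_p(1)\}+\Big\{\Big(\frac{3\pi}8-1\Big)R-\Big(\frac{5\pi}8-1\Big)+o(1)\Big\}\frac{k^2}n .$$
Dividing by $\sqrt{2k}\,MSW$ gives the stated expansion. The critical value for $(k-1)F$, from either the chi-squared or the $F$ distribution, is $k+\sqrt{2k}\{z_{1-\alpha}+o(1)\}$. The limits of the type 1 error follow. ∎
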